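\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\card}[1]{\left| #1 \right|}
\newcommand\alld{\textup{\texttt{all\-diff\-erent}}}
\newcommand\softad{\textup{\texttt{soft\_all\-diff\-erent}}}
\newcommand\exactad{\textup{\texttt{exact\_all\-diff\-erent}}}
\newcommand\cost{{\rm cost}}
\newcommand\viol{{\rm violation}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\par\medskip}

\begin{document}
\mainmatter

\title{A Filtering Algorithm for the \\ Exact Soft Alldifferent Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The soft \alld\ constraint bounds the number of violated dis-equalities by a
cost variable $z$. This paper studies the variant in which $z$ equals that
number. Let $h$ count the integers between the minimum violation and the upper
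bound of $z$ that are missing from the domain of $z$, and let $m$ be the total
domain size of the other variables. We check consistency, and remove all
unsupported values of those other variables, in
$2^{O(h^2\log h)}m^{\sqrt{2h}+O(1)}$ time. The square root appears in
reductions in both directions: consistency checking reduces to binary CSPs with
$O(\sqrt h)$ constraints, and every binary CSP with $c$ constraints reduces to
an instance with $h=O(c^2)$. In particular, the problem is W[1]-hard with
parameter $h$. It is fixed-parameter tractable if the numbers of times that the
values are used in an optimal assignment differ by at most a constant.
\end{abstract}

\section{Introduction}
A soft global constraint ties a cost variable $z$ to a measure of violation.
For the \alld\ constraint, Petit, R\'egin and Bessi\`ere \cite{petit01}
proposed to count the pairs of variables that take the same value. Van Hoeve
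\cite{hoeve04} showed that the constraint ``violation $\leq z$'' can be made
hyper-arc consistent in $O(nm)$ time by a minimum-cost flow computation. Here
$n$ is the number of variables and $m$ is the total size of their domains.
Hebrard, Marx, O'Sullivan and Razgon \cite{hebrard11} showed that the same task
is NP-hard for ``violation $\geq z$''.

The inequality ``violation $\leq z$'' is adequate when $z$ is only minimized.
It is not adequate when, for instance, two groups of variables must have equal
violation, or when violation levels that were already reported must be
excluded. Then one needs the equation ``violation $=z$'', which the XCSP3
format provides \cite{xcsp3}. The equation is NP-hard in general, by
\cite{hebrard11}. However, it allows the same assignments as the inequality as
long as the domain of $z$ contains all integers from the minimum violation up
to some bound. Call an integer that is missing from this range a hole. We ask
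what it costs to extend van Hoeve's filtering to $h$ holes. The simplest case
is to decide whether some assignment violates exactly $k$ more dis-equalities
than an optimal one. We know of no earlier work on either question.

In this paper, we show that $h$ holes cost as much as a binary constraint
satisfaction problem (CSP) with $\Theta(\sqrt h)$ constraints. More precisely,
let $\lambda$ be the difference between the largest and the smallest number of
times that a value is used in an optimal assignment. We give a deterministic
algorithm that checks consistency and filters all variables other than $z$ in
time
\begin{displaymath}
2^{O(h^2\log h)}\, m^{\min\{\sqrt{2h},\,2\lambda\}+O(1)}.
\end{displaymath}
It filters $z$ too if $h$ is replaced by the distance from the minimum
violation to the upper bound of $z$. The algorithm works by solving binary CSPs
with $O(1+\min\{\sqrt h,\lambda\})$ constraints. Conversely, we encode any
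binary CSP with $c$ constraints using $h=O(c^2)$ and $\lambda=O(c)$. These two
reductions need no complexity hypothesis.

The square root has an arithmetic cause. Two augmenting paths of costs $\alpha$
and $\beta$ with one common end cost $\alpha+\beta+1$ together. These three
numbers have no common divisor. So if cheap pairs of this kind are plentiful,
they can be combined to reach the required violation exactly. If they are not,
then outside a small set of values all such pairs are expensive, and a solution
can afford only a few.

Section~\ref{sc:prel} defines the constraint. Section~\ref{sc:graph} analyses
how an assignment of given violation can be reached from an optimal one.
Section~\ref{sc:alg} turns this analysis into the filtering algorithm, and
Section~\ref{sc:lower} gives the converse reduction. Related work is discussed
in Section~\ref{sc:concl}.

\section{Background}\label{sc:prel}
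Let $x_1,\dots,x_n$ be variables with nonempty finite domains $D_1,\dots,D_n$.
We write $D_X=\bigcup_i D_i$ and $m=\sum_i\card{D_i}$, so $n\leq m$ and
$\card{D_X}\leq m$. An assignment is a tuple
$\sigma\in D_1\times\dots\times D_n$. The load $\ell_\sigma(d)$ of a value
$d\in D_X$ is the number of indices $i$ with $\sigma_i=d$, and
\begin{displaymath}
\viol(\sigma)=\card{\{(i,j)\mid i<j,\ \sigma_i=\sigma_j\}}
=\sum_{d\in D_X}\binom{\ell_\sigma(d)}{2}.
\end{displaymath}
The spectrum $S$ is the set of violations of all assignments. We put
$\mu=\min S$, and call an assignment optimal if its violation is $\mu$. An
optimal assignment can be computed in $O(nm)$ time \cite{hoeve04}.

\begin{definition}[Exact soft pairwise difference]
Let $z$ be a variable with nonempty domain
$D_z\subseteq\{0,\dots,\binom n2\}$. Then
\begin{displaymath}
\exactad(x_1,\dots,x_n,z)=
\{(\sigma,\tilde d)\mid \tilde d\in D_z,\ \viol(\sigma)=\tilde d\},
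\end{displaymath}
where $\sigma$ ranges over all assignments.
\end{definition}
The \softad\ constraint of \cite{hoeve04} has $\viol(\sigma)\leq\tilde d$
instead. A constraint is consistent if it contains a tuple. A domain value of a
variable is supported if some tuple gives that value to the variable. The
constraint is hyper-arc consistent if all domain values are supported. We
assume $\max D_z\geq\mu$, since otherwise there is no tuple.

\begin{definition}[Holes and spread]
A hole is an integer $j\notin D_z$ with $\mu\leq j\leq\max D_z$. The spread
$\lambda$ is the difference between the largest and the smallest load of a
value of $D_X$ in an optimal assignment.
\end{definition}
Theorem~\ref{thm:spread} shows that the spread does not depend on the choice of
the optimal assignment. If $\alld(x_1,\dots,x_n)$ has a solution, then
$\lambda\leq1$.

\begin{example}\label{ex:main}
Take the domains used in \cite{hoeve04}, with a new domain for $z$:
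\begin{displaymath}
x_1,x_2,x_3\in\{a,b\},\qquad x_4\in\{b,c\},\qquad z\in\{2,4,5\}.
\end{displaymath}
The spectrum is $\{1,2,3,6\}$, and the holes are $1$ and $3$. The \softad\
constraint is hyper-arc consistent. For \exactad, the values $4$ and $5$ of $z$
are unsupported. So is $x_4=c$, which always gives violation $1$ or $3$.

The network of \cite{hoeve04} joins each value to the sink by parallel arcs of
costs $0,1,2,\dots$ A flow that is not optimal may skip the cheap arcs. Thus
the assignment $(a,a,b,c)$ is represented, among others, by a flow of cost $4$,
although $4\notin S$. Finding a flow of prescribed cost therefore does not
solve our problem.
\end{example}

A CSP is binary if each constraint is a list of allowed pairs for two distinct
variables. Its constraint graph has the variables as vertices and the
constraints as edges. A problem with parameter $h$ is fixed-parameter tractable
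if it can be solved in time $f(h)$ times a fixed polynomial in the input size,
for a computable $f$. If a W[1]-hard problem is fixed-parameter tractable, then
so is the problem of finding a clique of given size, which is itself W[1]-hard
\cite{df95}. We write $g(h)$ for a factor of the form $2^{O(h^2\log h)}$.

\section{Graph-Theoretic Analysis}\label{sc:graph}
Fix an optimal assignment $\tau$ and write $\ell=\ell_\tau$. Let $G$ be the
directed graph on $D_X$ that has an arc $(\tau_i,d)$ with label $i$ for every
$i$ and every $d\in D_i\setminus\{\tau_i\}$. It arises from the residual graph
of \cite{hoeve04} by deleting the source and the sink and bypassing the
variables. Arcs with the same label have the same tail. Hence the labels on a
path are distinct, and vertex-disjoint paths have no label in common.

\subsection{From assignments to plans}
For $u,v\in D_X$, put $w(u,v)=\ell(v)-\ell(u)+1$. For all $u,d,v$ we have
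$w(d,d)=1$ and
\begin{equation}\label{eq:split}
w(u,v)=w(u,d)+w(d,v)-1.
\end{equation}

\begin{definition}[Transfer and plan]
A transfer is a directed path $P$ in $G$ with at least one arc. If it runs from
$u$ to $v$, then $u$ and $v$ are its ends and $w(P)=w(u,v)$. A plan is a set
$F$ of transfers such that no two have a label in common and no value is the
first vertex of one and the last vertex of another.
\end{definition}
The end graph of a plan $F$ is the bipartite multigraph whose vertices are the
ends of the transfers, with one edge from $u$ to $v$ for each transfer from $u$
to $v$. Let $\deg_F(d)$ be the number of transfers with end $d$, and define
\begin{equation}\label{eq:cost}
\cost(F)=\sum_{P\in F}w(P)+\sum_{d\in D_X}\binom{\deg_F(d)}{2}.
\end{equation}
To execute a set of arcs with distinct labels, we start from $\tau$ and give
$x_i$ the head of the arc with label $i$, if the set contains such an arc.
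Finally, let
\begin{displaymath}
E=\{j-\mu\mid j\in S\}.
\end{displaymath}

\begin{theorem}\label{thm:plan}
\begin{itemize}
\item[$(i)$] Executing a plan $F$ increases the violation by $\cost(F)$.
\item[$(ii)$] Every transfer $P$ has $w(P)\in E$, and so $w(P)\geq0$.
\item[$(iii)$] $E$ is the set of costs of plans.
\item[$(iv)$] If $F_1,\dots,F_t$ are disjoint subsets of a plan $F$, then they
are plans and $\cost(F_1)+\dots+\cost(F_t)\leq\cost(F)$.
\end{itemize}
\end{theorem}
\begin{proof}
Executing $F$ lowers the load of each first vertex $d$ by $\deg_F(d)$, raises
the load of each last vertex $d$ by $\deg_F(d)$, and changes no other load. So
$(i)$ follows from the identities
\begin{displaymath}
\binom{l+j}{2}-\binom l2=jl+\binom j2,\qquad
\binom{l-j}{2}-\binom l2=j(1-l)+\binom j2 .
\end{displaymath}
This step does not use that $\tau$ is optimal. Part $(ii)$ is $(i)$ for
$F=\{P\}$.

For $(iii)$, let $\sigma$ be an assignment. For each $i$ with
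$\sigma_i\neq\tau_i$, take the arc $(\tau_i,\sigma_i)$ with label $i$. By flow
decomposition, these arcs split into directed circuits and directed paths,
where each path leads from a value with $\ell_\sigma<\ell$ to a value with
$\ell_\sigma>\ell$. The paths form a plan. Circuits change no load, so
executing this plan gives the loads of $\sigma$.

Part $(iv)$ follows from (\ref{eq:cost}), part $(ii)$ and
$\binom i2+\binom j2\leq\binom{i+j}{2}$.
\end{proof}

The next two facts are essentially known \cite{harvey06,hoeve04}. We include
their short proofs.
\begin{theorem}\label{thm:spread}
All optimal assignments have the same multiset of loads. Replacing one domain
$D_i$ by $\{d\}$, where $d\in D_i$, increases the spread by at most $2$.
\end{theorem}
\begin{proof}
The loads of any optimal assignment arise from a plan of cost $0$. In such a
plan no two transfers share an end, and each transfer from $u$ to $v$ has
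$\ell(u)=\ell(v)+1$. Executing it exchanges the loads of $u$ and $v$.

The second claim is clear if $d=\tau_i$. Otherwise let $\sigma$ have minimum
violation subject to $\sigma_i=d$, and decompose its arcs as in the previous
proof. Execute only the circuit or path that contains label $i$. This sets
$x_i=d$ and changes each load by at most one. By Theorem~\ref{thm:plan}$(iv)$,
the resulting violation is at most that of $\sigma$.
\end{proof}

Call an integer $k\geq1$ \emph{$h$-low} if at most $h$ elements of $E$ are
smaller than $k$. Note that $k$ need not belong to $E$. Since $0\in E$, we then
have $h\geq1$.

\begin{theorem}\label{thm:short}
If $k\in E$ is $h$-low, then some plan of cost $k$ consists of at most $2h$
transfers, each with at most $6h+4$ arcs.
\end{theorem}
\begin{proof}
Let $F$ be a plan of cost $k$ with the fewest arcs in total. Build its end
graph edge by edge, one component at a time, keeping the current component
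connected. The cost never decreases. It increases whenever the new edge meets
an earlier one. It also increases when the new edge is a whole component, since
otherwise that transfer could be dropped from $F$. So there are at least
$\card F/2$ increases. They start from distinct elements of $E$ below $k$, and
hence $\card F\leq2h$.

Now let $P=d_0,d_1,\dots,d_r$ belong to $F$. Every subpath with at least one
arc is a transfer. By Theorem~\ref{thm:plan}$(ii)$ and (\ref{eq:split}), for
$j\geq1$ the number $w(d_0,d_j)$ lies in $E$ and is at most $w(P)+1\leq k+1$.
There are at most $h+2$ such numbers, so the vertices of $P$ have at most $h+3$
distinct loads. Put $M_j=\max_{i\leq j}\ell(d_i)$. This sequence increases at
most $h+2$ times. Moreover $\ell(d_j)\in\{M_j-1,M_j\}$, because
$w(d_i,d_j)\geq0$ for $i<j$.

Suppose that $r\geq6h+5$, and cut the first $6h+6$ vertices of $P$ into $2h+2$
blocks of three consecutive vertices. On at least $h$ blocks $M_j$ is constant.
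Such a block has two vertices of equal load, so it contains a transfer with
$w=1$. These $h$ transfers are vertex-disjoint, which gives
$\{0,\dots,h\}\subseteq E$. As $k$ is $h$-low, it follows that $k\leq h$. But
then $k$ of these transfers form a plan of cost $k$ with fewer arcs than $P$, a
contradiction.
\end{proof}

\subsection{Forks}
\begin{definition}[Fork]
A fork is a plan of two transfers that have exactly one end in common. This end
is its centre.
\end{definition}
By (\ref{eq:cost}), a fork $\{P,P'\}$ has cost $w(P)+w(P')+1$. In
Example~\ref{ex:main} with $\tau=(a,a,b,c)$, the arc $(a,b)$ with label $1$ and
the arc $(c,b)$ with label $4$ form a fork of cost $0+1+1$. Executing it gives
$(b,a,b,b)$, of violation $1+2$.

The following theorem is the source of the square root. It uses the standard
argument of growing a set of residues, familiar from the Frobenius coin
problem.

\begin{theorem}\label{thm:fork}
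Let $k$ be $h$-low, and suppose that $G$ contains $2h$ vertex-disjoint forks of
the same cost $a$. Put $q=\lfloor k/a\rfloor$. If $q\geq a-1$, then $k\in E$.
Otherwise $q\leq\min\{\sqrt{2h},\,2\lambda+1\}$.
\end{theorem}
\begin{proof}
Any set of transfers from these forks is a plan, and its cost is the sum of the
costs of its parts in the separate forks. In particular $0,a,\dots,ha\in E$.
Hence $k\leq ha$ and $q\leq h$.

For $0\leq j\leq h$, let $R_j$ be the set of residues modulo $a$ of the costs
of the plans contained in the first $j$ forks. So $R_0=\{0\}$. Let $\alpha$ and
$\beta$ be the values of $w$ on the two transfers of fork $j+1$. Then
\begin{displaymath}
R_{j+1}\supseteq R_j\cup(R_j+\alpha)\cup(R_j+\beta).
\end{displaymath}
If $R_{j+1}=R_j$, then $R_j$ is closed under adding
$\alpha+\beta\equiv-1\pmod a$, so it contains all residues. By induction,
$\card{R_j}\geq\min\{a,j+1\}$.

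A plan contained in the first $j$ forks has cost between $0$ and $ja$. By
adding at most $j$ of the last $h$ forks we move its cost into
$I_j=\{ja,\dots,ja+a-1\}$, without changing the residue. Therefore
\begin{displaymath}
\card{E\cap I_j}\geq\min\{a,j+1\}\qquad\textrm{for }0\leq j\leq q .
\end{displaymath}
If $q\geq a-1$, then $k\in I_q\subseteq E$. Otherwise $q\leq a-2$. The sets
$I_0,\dots,I_{q-1}$ lie below $k$, so $1+2+\dots+q\leq h$ and $q\leq\sqrt{2h}$.
Finally, every transfer has $w(P)\leq\lambda+1$. Thus $a\leq2\lambda+3$ and
$q\leq2\lambda+1$.
\end{proof}

From here on, let
\begin{displaymath}
p=\min\{\lfloor\sqrt{2h}\rfloor,\,2\lambda+1\}.
\end{displaymath}
A transfer or fork avoids a set $Y$ if none of its vertices lies in $Y$.

\begin{theorem}\label{thm:anchor}
Let $k\leq\binom n2$ be $h$-low. In time polynomial in $m$ and $h$ we can
either establish that $k\in E$, or find a set $Y\subseteq D_X$ of size $O(h^3)$
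with the following property. Let $F$ be any plan of cost $k$ whose transfers
have at most $6h+4$ arcs each. If $F$ contains $t$ forks that avoid $Y$, no two
of which share a transfer, then $t\leq p$.
\end{theorem}
\begin{proof}
Call a fork small if it has at most $12h+8$ arcs. In polynomial time we can
find a small fork of given cost that avoids a given set, if one exists. Namely,
delete that set, and try all choices of the centre, the two other ends and the
direction. These choices determine the cost. To minimize the number of arcs,
replace the arcs with label $i$ by a new vertex, entered from $\tau_i$ by one
arc of capacity $1$ and length $1$, and left by arcs of length $0$ to their
heads. Then compute an integer flow of minimum length that carries one unit
between the centre and each other end, and decompose it into two paths.

Start with $Y=\emptyset$. For $a=1,2,\dots,k$, greedily collect vertex-disjoint
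small forks of cost $a$ in $G$. If $2h$ are found, stop the whole process.
Otherwise the collection is maximal, and we add its vertices to $Y$. From then
on no small fork of cost $a$ avoids $Y$. A collection is nonempty only if
$a\in E$, which holds for at most $h$ of the numbers $1,\dots,k$. Hence
$\card Y\leq h\cdot2h\cdot(12h+9)$.

Every fork contained in a plan $F$ as in the statement is small and has cost
between $1$ and $k$. If the process did not stop early, none of them avoids
$Y$, so $t=0$. Suppose that it stopped at $a$, and put $q=\lfloor k/a\rfloor$.
If $q\geq a-1$, we report $k\in E$, by Theorem~\ref{thm:fork}. Otherwise
$q\leq p$, by the same theorem. Each of the $t$ forks avoids $Y$ and therefore
costs at least $a$. Theorem~\ref{thm:plan}$(iv)$ gives $ta\leq k$, so
$t\leq q\leq p$.
\end{proof}

\section{The Filtering Algorithm}\label{sc:alg}
Theorem~\ref{thm:short} already gives a naive test of whether an $h$-low number
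lies in $E$: try all ends of at most $2h$ transfers, and check by a flow
computation whether the resulting loads are attainable. This takes
$m^{O(h)}$ time.

We do better by treating the ends as the variables of a CSP. A transfer through
a known vertex of $Y$ constrains its two ends separately. So only the transfers
that avoid $Y$ give binary constraints, and by Theorem~\ref{thm:anchor} few of
these interact. To keep the transfers from sharing labels we use colour-coding
\cite{ayz95}, derandomized by the following result of Naor, Schulman and
Srinivasan \cite{nss95}. For $s\leq N$, one can construct in $2^{O(s)}N^{O(1)}$
time a family of maps from $\{1,\dots,N\}$ to $\{1,\dots,s\}$ such that every
set of at most $s$ elements is mapped injectively by some member.

\begin{theorem}\label{thm:csp}
Let $k\leq\binom n2$ be $h$-low. In $g(h)m^{O(1)}$ time we can either establish
that $k\in E$, or construct a list of binary CSPs, each with at most $5p$
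constraints and domains of size at most $m$, such that $k\in E$ if and only if
one of them has a solution. Moreover, whether $k\in E$ can be decided in
$g(h)m^{p+O(1)}$ time.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:anchor}, and assume that it returns a set $Y$. Let $W$
consist of the number $1$ and all numbers $w(P)\leq k+1$, where $P$ is a
transfer. This set is found by computing reachability in $G$. By
Theorem~\ref{thm:plan}$(ii)$, $\card W\leq h+3$.

\smallskip\noindent{\it Templates.}
A template is a bipartite multigraph $T$ without isolated vertices and with at
most $2h$ edges, all directed from the first side to the second. Each edge $e$
is of one of two kinds. A free edge carries a number $w_e\in W$. An anchored
edge carries a value $y_e\in Y$ and numbers $w'_e,w''_e\in W$, and we put
$w_e=w'_e+w''_e-1$. There are $2^{O(h\log h)}$ templates.

By a fork of $T$ we mean two free edges with exactly one common end. Choose
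greedily a maximal collection of edge-disjoint forks of $T$. We keep $T$ only
if this collection has at most $p$ members and
\begin{equation}\label{eq:template}
\sum_e w_e+\sum_t\binom{\deg_T(t)}{2}=k ,
\end{equation}
where $e$ ranges over all edges and $t$ over all vertices of $T$.

\smallskip\noindent{\it Colourings.}
A colouring for $T$ is a map $\chi$ from the labels to the edges of $T$,
together with a map $\psi$ from $D_X$ to the vertices of $T$. Put $s=2h(6h+4)$.
We list colourings so that any prescription of $\chi$ on at most $s$ labels and
of $\psi$ on at most $s$ values is met by some member. For each of the two maps
it suffices to compose the family of \cite{nss95} with all maps from
$\{1,\dots,s\}$ to the at most $4h$ colours. (If there are fewer than $s$
labels or values, we take all maps.) This takes $g(h)m^{O(1)}$ time.

\smallskip\noindent{\it The CSPs.}
Fix a kept template and a listed colouring. For an edge $e$ of $T$, let $G_e$
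be the spanning subgraph of $G$ formed by the arcs whose label $i$ has
$\chi(i)=e$. Write $u\to_e v$ if $G_e$ has a directed walk from $u$ to $v$,
possibly without arcs. For each vertex $t$ of $T$ we introduce a variable
$\varphi_t$ with domain $\psi^{-1}(t)$. For each edge $e=(t,t')$ we require
\begin{displaymath}
\begin{array}{ll}
\varphi_t\to_e\varphi_{t'}\textrm{ and }w(\varphi_t,\varphi_{t'})=w_e
 &\quad\textrm{if $e$ is free},\\[2pt]
\varphi_t\to_e y_e\textrm{ and }w(\varphi_t,y_e)=w'_e
 &\quad\textrm{if $e$ is anchored},\\[2pt]
y_e\to_e\varphi_{t'}\textrm{ and }w(y_e,\varphi_{t'})=w''_e
 &\quad\textrm{if $e$ is anchored}.
\end{array}
\end{displaymath}
The last two conditions involve one variable each, so they only shrink domains.
Constraints on the same pair of variables are merged into one.

\smallskip\noindent{\it Correctness.}
Suppose that one of these CSPs has a solution. The values $\varphi_t$ are
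distinct, as their colours differ. For each edge $e=(t,t')$ we have
$\varphi_t\to_e\varphi_{t'}$, so $G_e$ contains a transfer $P_e$ from
$\varphi_t$ to $\varphi_{t'}$. It has $w(P_e)=w_e$, where we use
(\ref{eq:split}) if $e$ is anchored. Different graphs $G_e$ have no label in
common. Hence the transfers $P_e$ form a plan whose end graph is a copy of $T$.
Its cost is $k$ by (\ref{eq:template}), so $k\in E$.

Conversely, let $k\in E$, and take a plan $F$ from Theorem~\ref{thm:short}. Let
$T$ be its end graph, and let $P_e$ be the transfer of the edge $e=(u,v)$. If
$P_e$ avoids $Y$, make $e$ free with $w_e=w(P_e)$. Otherwise anchor $e$ at a
vertex $y_e\in Y$ of $P_e$, with $w'_e=w(u,y_e)$ and $w''_e=w(y_e,v)$. Each of
these two numbers is $1$ or the value of $w$ on a transfer. They are
nonnegative and add up to $w(P_e)+1\leq k+1$, so both lie in $W$. This template
satisfies (\ref{eq:template}), and by Theorem~\ref{thm:anchor} it is kept. The
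plan $F$ has at most $s$ labels and at most $4h\leq s$ ends. So some listed
colouring maps the labels of each $P_e$ to $e$, and each end to the
corresponding vertex of $T$. The ends of $F$ solve the resulting CSP.

\smallskip\noindent{\it Size.}
Consider the at most $p$ chosen forks of a kept template. By maximality, any
two free edges outside these forks are parallel or vertex-disjoint. So the
constraint graph consists of at most $2p$ fork edges and a matching. A
component without a fork edge has at most two variables. We solve such
components directly, and then delete them, or discard the CSP if one of them
has no solution. Each remaining edge of the matching meets one of the at most
$3p$ vertices of the forks. Hence at most $5p$ constraints remain.

Finally, every fork edge contains a centre. After trying all values for the at
most $p$ centres we are left with components of at most two variables. So each
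CSP can be solved in $m^{p+O(1)}$ time.
\end{proof}

\begin{algorithm}[t]
\caption{The $h+1$ smallest elements of the spectrum}\label{alg:list}
\begin{algorithmic}
\STATE{compute an optimal assignment $\tau$ and its violation $\mu$}
\STATE{set $L=\{\mu\}$ and $k=1$}
\WHILE{$\card L\leq h$ and $\mu+k\leq\binom n2$}
  \IF{$k\in E$, as decided by Theorem~\ref{thm:csp},}
    \STATE{add $\mu+k$ to $L$}
  \ENDIF
  \STATE{increase $k$ by one}
\ENDWHILE
\STATE{return $L$}
\end{algorithmic}
\end{algorithm}

Whenever Algorithm~\ref{alg:list} tests a number $k$, the list $L$ holds all
elements of $S$ below $\mu+k$, so $k$ is indeed $h$-low. The algorithm
therefore returns the $h+1$ smallest elements of $S$, or all of $S$ if there
are fewer, in $g(h)m^{p+O(1)}$ time. Algorithm~\ref{alg:filter} uses it for
filtering.

\begin{algorithm}[t]
\caption{Filtering with at most $h$ holes}\label{alg:filter}
\begin{algorithmic}
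\IF{the output of Algorithm~\ref{alg:list} is disjoint from $D_z$}
  \STATE{return {\sc Inconsistent}}
\ENDIF
\FOR{$i\in\{1,\dots,n\}$ and $d\in D_i$}
  \STATE{run Algorithm~\ref{alg:list} with $D_i$ replaced by $\{d\}$}
  \IF{its output is disjoint from $D_z$}
    \STATE{mark $d$ in $D_i$}
  \ENDIF
\ENDFOR
\STATE{remove all marked values}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:filter}
Let $\exactad(x_1,\dots,x_n,z)$ have at most $h$ holes and spread $\lambda$.
Then its consistency can be checked, and all unsupported values can be removed
from $D_1,\dots,D_n$, in time
\begin{displaymath}
g(h)\,m^{\min\{\sqrt{2h},\,2\lambda\}+O(1)}.
\end{displaymath}
If $\max D_z\leq\mu+h$, then a consistent constraint can be made hyper-arc
consistent within the same bound.
\end{theorem}
\begin{proof}
Let $S'\subseteq S$ be the spectrum in one of the calls to
Algorithm~\ref{alg:list}. If $S'$ meets $D_z$, then every element of $S'$ below
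$\min(S'\cap D_z)$ is a hole. So $S'$ meets $D_z$ if and only if one of its
$h+1$ smallest elements lies in $D_z$. This proves that
Algorithm~\ref{alg:filter} is correct. It makes at most $m+1$ calls, each with
spread at most $\lambda+2$ by Theorem~\ref{thm:spread}. The time bound follows.

If $\max D_z\leq\mu+h$, the output of the first call contains $S\cap D_z$, and
we intersect $D_z$ with it. Removing unsupported values destroys no tuple of
the constraint, so all remaining values are supported.
\end{proof}

For bounded $\lambda$ the running time is $g(h)m^{O(1)}$. This covers all
instances in which the hard \alld\ constraint has a solution. Some condition
beyond the number of holes is needed for filtering $z$. Indeed,
$D_z=\{0,\dots,\binom n2\}$ has no holes, but filtering it reveals the maximum
violation, which is NP-hard to compute \cite{hebrard11}.

\section{From Binary CSPs to \exactad}\label{sc:lower}
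We now show that the binary CSPs in Theorem~\ref{thm:csp} cannot be avoided.

\begin{theorem}\label{thm:lower}
Given a binary CSP with $c\geq1$ constraints and nonempty domains of size at
most $N$, we can construct in polynomial time an \exactad\ constraint that is
consistent if and only if the CSP has a solution. It has $m=O(c^2N^2)$, spread
at most $48c$, and $D_z=\{\mu+k\}$ with $k\leq(48c)^2$. In particular it has at
most $(48c)^2$ holes.
\end{theorem}
\begin{proof}
We first make the constraint graph connected and $3$-regular, by a standard
transformation (cf.\ \cite{karthik24}). Delete the isolated variables, connect
the components by fewer than $c$ constraints that allow all pairs, and
duplicate every constraint. There are now at most $4c$ edges, and all degrees
are at least $2$. Replace each variable of degree $j$ by a cycle of $j$ copies
joined by equality constraints, and give each copy one of the $j$ original
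constraints. The result is an equivalent CSP whose constraint graph $H$ is a
connected $3$-regular multigraph without loops. It has an even number
$b\leq8c$ of vertices. Put
\begin{displaymath}
r=3b,\qquad A=2r,\qquad k=Ar+3r/2 .
\end{displaymath}
Then $A\leq48c$ and $k\leq A^2$.

For each vertex $t$ of $H$ and each $\alpha$ in its domain, create a vertex
value $(t,\alpha)$. For each edge $e$ of $H$ and each pair allowed by $e$,
create an edge value. For each vertex value $(t,\alpha)$ and each of the three
edges $e$ at $t$, create a variable $x_{t,\alpha,e}$. Its domain consists of
$(t,\alpha)$ and all edge values of $e$ that give $\alpha$ to $t$. Every edge
value lies in the domains of exactly two of these variables, one for each end
of its edge. Finally, for each edge value add $A+2$ variables whose domain
contains only that value. Clearly $m=O(c^2N^2)$.

Let $\tau$ give each $x_{t,\alpha,e}$ the value $(t,\alpha)$. Vertex values
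then have load $3$, and edge values have load $A+2$. Every assignment arises
from $\tau$ by moving some number $j$ of variables to edge values. These moves
form a plan $F$ of $j$ single arcs, each with $w=A$. By
Theorem~\ref{thm:plan}$(i)$, whose proof does not use optimality, the violation
increases by
\begin{displaymath}
Aj+Q,\qquad\textrm{where } Q=\sum_d\binom{\deg_F(d)}{2}.
\end{displaymath}
This is nonnegative. So $\tau$ is optimal, and the spread is less than $A$. We
set $D_z=\{\mu+k\}$. (To ensure $\mu+k\leq\binom n2$, we may add $k$ variables
with distinct new singleton domains. This leaves the spectrum unchanged, and
the spread is then at most $A+1$. In fact $b\leq 8c-4$, so $A+1\leq48c$.)

A vertex value has degree $i\leq3$, and there $\binom i2\leq i$, with equality
only for $i\in\{0,3\}$. An edge value has degree $i\leq2$, and there
$\binom i2\leq i/2$, with equality only for $i\in\{0,2\}$. Hence
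$0\leq Q\leq3j/2$. If $j<r$, then $Aj+Q<k$. If $j>r$, then
$Aj+Q\geq Ar+A>k$. So the increase equals $k$ if and only if $j=r$, every
vertex value has degree $0$ or $3$, and every edge value has degree $0$ or $2$.

A solution of the CSP gives such a plan. For each $t$, with value $\alpha$,
move the three variables $x_{t,\alpha,e}$ to the edge values determined by the
solution.

Conversely, take such a plan, and call a vertex value chosen if its degree is
$3$. Exactly $r/3=b$ values are chosen. Let $(t,\alpha)$ be chosen, and let $e$
join $t$ and $t'$. The variable $x_{t,\alpha,e}$ moves to the edge value of
some pair $(\alpha,\beta)$ allowed by $e$. This value has degree $2$, so
$x_{t',\beta,e}$ moves too, and $(t',\beta)$ is chosen. As $H$ is connected,
each of its $b$ vertices has a chosen value, and therefore exactly one. The
same argument shows that the chosen values satisfy every constraint.
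\end{proof}

Together, the two reductions compare the best possible exponents of the two
problems. Let $\kappa(c)$ be the infimum of all $\gamma\geq0$ such that binary
CSPs with at most $c$ constraints, no isolated variables and domains of size at
most $N$ can be solved in $O(N^\gamma)$ time. Let $\eta(h,\lambda)$ be the
infimum of all $\gamma\geq0$ such that consistency of \exactad\ with at most
$h$ holes and spread at most $\lambda$ can be checked in $O(m^\gamma)$ time.

\begin{theorem}\label{thm:equiv}
\begin{itemize}
\item[$(i)$] There is an absolute constant $C$ such that, for all $h$ and
$\lambda$ and with $\rho=\min\{\lfloor\sqrt h\rfloor,\lambda\}$,
\begin{displaymath}
\tfrac12\,\kappa(\lfloor\rho/48\rfloor)-1\;\leq\;\eta(h,\lambda)\;\leq\;
\kappa(10\rho+5)+C .
\end{displaymath}
\item[$(ii)$] Deciding whether $\mu+k\in S$ is W[1]-hard with parameter $k$.
Hence checking consistency is W[1]-hard with parameter $h$.
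\item[$(iii)$] If $\mu+k\in S$ can be decided in $f(k)\,m^{o(\sqrt k/\log k)}$
time for a computable function $f$, then the Exponential Time Hypothesis fails.
\end{itemize}
\end{theorem}
\begin{proof}
For the upper bound in $(i)$, run Algorithm~\ref{alg:list} and solve the CSPs
of Theorem~\ref{thm:csp} with an algorithm of exponent close to
$\kappa(10\rho+5)$. This is possible because $p\leq2\rho+1$. For the lower
bound, put $c=\lfloor\rho/48\rfloor$; the case $c=0$ is trivial. For fixed $c$,
the instance of Theorem~\ref{thm:lower} has $m=O(N^2)$ and can be written down
in $N^{2+o(1)}$ time. It has at most $h$ holes and spread at most $\lambda$.
Hence $\kappa(c)\leq\max\{2,2\eta(h,\lambda)\}$.

Finding a clique of size $j$ is a binary CSP with $\binom j2$ constraints, so
Theorem~\ref{thm:lower} gives $(ii)$. By the same theorem, an algorithm as in
$(iii)$ would solve binary CSPs with $c$ constraints in
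$f'(c)N^{o(c/\log c)}$ time, for a computable $f'$. Marx \cite{marx10} proved
that such an algorithm refutes the Exponential Time Hypothesis; see also
\cite[Theorem 1.4]{karthik24}.
\end{proof}

\section{Conclusion and Discussion}\label{sc:concl}
When the cost variable of the soft \alld\ constraint must equal the violation
and has $h$ holes, the other variables can be filtered completely in
$g(h)m^{\min\{\sqrt{2h},2\lambda\}+O(1)}$ time. The best possible exponent for
checking consistency is that of binary CSPs with about
$\min\{\sqrt h,\lambda\}$ constraints, up to the constants in
Theorem~\ref{thm:equiv}. The factor $g(h)$ is large, and we make no claim about
performance in a solver. We leave open whether it can be reduced to $2^{O(h)}$,
and what the exponent is when the domains $D_i$ have bounded size.

The closest earlier results are the algorithm of van Hoeve \cite{hoeve04},
which filters $x_1,\dots,x_n$ when $h=0$, and the study of the reverse
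inequality by Hebrard et al.\ \cite{hebrard11}. Optimal assignments are also
known as optimal semi-matchings. Transfers with $w<0$ would be the
cost-reducing paths of Harvey, Ladner, Lov\'asz and Tamir \cite{harvey06}.

Solutions of prescribed value have mostly been studied for linear objectives.
Kano \cite{kano87} and Mayr and Plaxton \cite{mayr92} relate the rank of the
weight of a spanning tree to its exchange distance from a minimum one. The
bound of $2h$ transfers in Theorem~\ref{thm:short} is in the same spirit.
El Maalouly, Haslebacher, Taubner and Wulf \cite{elmaalouly25} find a perfect
matching of $j$th smallest weight in $n^{O(j)}$ time. Eisenbrand, Rohwedder and
Wegrzycki \cite{erw24} find a matroid basis of prescribed integer weight in
fixed-parameter time, where the parameter is the largest absolute weight of an
element. These results do not apply to the violation, because its
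linearization by parallel arcs is exact only for minimization
(Example~\ref{ex:main}). The quadratic term in (\ref{eq:cost}) acts in both
directions here. It enforces the constraints of the CSP in
Theorem~\ref{thm:lower}, and it supplies the extra unit of cost in a fork that
limits their number in Theorem~\ref{thm:csp}.

\end{document}
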